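# The Exponential Cost of Conditioning a Near-Identity Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a normalizing flow built from additive coupling layers, we wish to sample from it conditioned on some of its coordinates. Whang, Lindgren and Dimakis proved that this is NP-hard, using a badly conditioned flow, an extreme observation and exact conditioning. We remove all three features and determine the cost of the problem. Suppose the flow on $\mathbb R^d$ differs from the identity by an $\varepsilon$-Lipschitz map, and $m\le d/2$ coordinates are observed with noise level $\sigma\le1$. For the worst observation of ordinary size, the cost is
$$\exp\Big(\Theta\Big(\varepsilon^2\min\Big\{d,\frac{m}{\varepsilon+\sigma^2}\Big\}\Big)\Big)$$
up to polynomial factors, under the randomized exponential time hypothesis. For exact observations drawn from the model itself, with $d$ polynomially larger than $m$, the exponent is $\Theta(\varepsilon^2m)$ if exponentially hard one-way functions exist. Both lower bounds come from one construction, and importance sampling matches both.

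## 1. Introduction

We are interested in when a flow prior can be conditioned efficiently. Whang et al. (2021) showed that a general conditional sampler for additive coupling flows would imply $RP=NP$. Their flow has a polynomially large Lipschitz constant, and their observation lies far in the tail of the prior. They took the result as a reason to smooth the observation with Gaussian noise.

One might therefore hope that the problem becomes easy if the flow is well conditioned, the observation is ordinary, or the observation is smoothed. Gupta et al. (2024) proved that typical noisy observations can be hard for diffusion priors. However, their prior has exponentially many well-separated modes, which a well-conditioned flow cannot produce.

We study flows that are close to the identity map, and measure how much each of these three assumptions helps.

**Our contributions:**

- We determine the worst-case exponent, up to a constant factor, in all four parameters $d,m,\varepsilon,\sigma$. For every $\gamma>0$, exact conditioning is NP-hard at $\varepsilon=m^{-1+\gamma}$, and conditioning with unit noise is NP-hard at $\varepsilon=d^{-1/2+\gamma}$. Smoothing lowers the exponent only once $\sigma^2\gg\varepsilon$.
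- We show that typical observations are hard at $\varepsilon=m^{-1/2+\gamma}$ if any one-way function exists. This holds after arbitrary preprocessing of the flow, so it covers amortized inference.
- We give samplers that match both lower bounds and only evaluate the flow and its inverse.

## 2. Background

### 2.1 Near-Identity Flows

An additive coupling layer splits the coordinates into two blocks and maps $(u,v)$ to $(u,v+g(u))$, where $g$ is a ReLU network with rational weights. An *additive flow* $f:\mathbb R^d\to\mathbb R^d$ is a composition of such layers. It preserves volume, so $x=f(Z)$ with $Z\sim\mathcal N(0,I)$ has the continuous density
$$p(x)\propto\exp(-|f^{-1}(x)|^2/2).$$

We call $f$ an *$\varepsilon$-flow* if $f-\mathrm{id}$ is $\varepsilon$-Lipschitz on all of $\mathbb R^d$. The condition is on the composed map. Such a flow has condition number at most $(1+\varepsilon)/(1-\varepsilon)$, and $p$ satisfies a log-Sobolev inequality with constant within a factor $(1+\varepsilon)^2$ of the Gaussian one.

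### 2.2 Conditional Sampling

Write $x=(x_1,x_2)$ with $x_2\in\mathbb R^m$. We observe
$$y=x_2+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_m),$$
and wish to sample from the conditional law $\mu_y$ of $x$. For $\sigma=0$, this law is defined for every $y$ by normalizing $p(\cdot,y)$.

An observation is *plausible* if $|y-\mathbb E x_2|\le4\sqrt m$. The *error* of a sampler at $y$ is the total variation distance between its output law and $\mu_y$. Its *average error* is the mean of the error when $y$ is drawn from the model.

Throughout, $m\le d/2$, $0\le\sigma\le1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. We set
$$\mathcal E=\varepsilon^2\min\Big\{d,\frac{m}{\varepsilon+\sigma^2}\Big\}.$$

Like Whang et al., we suppress finite precision. Our reductions read only the signs of some output coordinates. Our samplers use real arithmetic and Gaussian draws.

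## 3. Hardness of Conditioning Near the Identity

Our first result embeds a formula with $\Omega(\mathcal E)$ variables in an $\varepsilon$-flow. The proofs for this section are in Appendix A.

**Theorem 1.** *Given a 3-CNF formula on $k$ variables and rational parameters with $\mathcal E\ge Ck$, one can construct in polynomial time an additive $\varepsilon$-flow with the following properties. The observation $y=0$ is plausible. If the formula is satisfiable, then with probability at least $1-e^{-k}$ a sample from $\mu_0$ yields a satisfying assignment in polynomial time.*

The randomized exponential time hypothesis (ETH) states that, for some $c_0>0$, 3-SAT on $k$ variables has no bounded-error algorithm running in time $2^{c_0k}$.

**Corollary 2.** *Let $m,\varepsilon,\sigma$ be polynomial-time computable functions of $d$ with $\mathcal E(d+1)\le2\mathcal E(d)$ for large $d$. Consider samplers for all additive $\varepsilon$-flows and all plausible observations.*

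1. *If $\mathcal E\ge d^{\Omega(1)}$, a polynomial-time sampler with error at most $1-1/\mathrm{poly}(d)$ implies $RP=NP$.*
2. *If $\mathcal E/\log d\to\infty$ and randomized ETH holds, then for some $c'>0$ no sampler has error at most $1-2^{-c'\mathcal E}$ and running time $2^{c'\mathcal E}$ times a polynomial in the input size.*

The two NP-hardness claims in the introduction are the cases $\sigma=0$, $m\asymp\sqrt d$ and $\sigma=1$, $m\asymp d$.

Although $y=0$ has ordinary size, it is chosen by the reduction. The next theorem lets the model generate the observation.

**Theorem 3.** *Let $F$ be a function on $k$ bits computed by a circuit of size $\mathrm{poly}(k)$, with $k$ large, and let $m\ge Ck/\varepsilon^2$. There is an additive $\varepsilon$-flow of size $\mathrm{poly}(m)$, in dimension $d=\Theta(k^4m^2)$, with the following property. For every $\sigma\le1/(2k^2\sqrt m)$, a randomized circuit of size $T$ that samples with average error at most $1-\beta$ yields a circuit of size $T+\mathrm{poly}(m)$ that inverts $F$ on a uniform input with probability at least $\beta-6/k$.*

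Suppose $F$ is one-way against polynomial-size circuits. Take $\varepsilon=k^{-q}$ for a large constant $q$, and $m\asymp k/\varepsilon^2$. Then every polynomial-size sampler has average error $1-o(1)$, although
$$\varepsilon\le m^{-1/2+\gamma}\qquad\text{and}\qquad\varepsilon\le d^{-1/4+\gamma}.$$
If inverting $F$ with constant probability requires size $2^{\Omega(k)}$, take $k\asymp\varepsilon^2m$. Then any fixed average error below one requires size $2^{\Omega(\varepsilon^2m)}-\mathrm{poly}(m)$.

Both theorems use one mechanism. Moving an observed coordinate by a tiny but rapidly varying amount can change its density by a factor $1\pm\kappa$. Since the movement is tiny, it can depend on a hard computation at little cost in Lipschitz constant. An additive flow must compensate for the change of volume, and we spread the compensation over many hidden coordinates.

## 4. Matching Samplers

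**Theorem 4.** *Let $f$ be any volume-preserving $\varepsilon$-flow and let $0<\delta<1/2$. Given evaluations of $f$ and $f^{-1}$, one can sample:*

1. *with error at most $\delta$ at every plausible $y$, in time $e^{C\mathcal E}\,\mathrm{poly}(d/\delta)$;*
2. *with average error at most $\delta$, in time $e^{C\varepsilon^2m}\,\mathrm{poly}(d/\delta)$.*

*For $\sigma>0$, the polynomial factors may also depend on $\log(1/\sigma)$.*

The proof is in Appendix B. Together with Corollary 2, it shows under randomized ETH that the worst-case problem stops being polynomial at $\mathcal E\asymp\log d$.

**The role of depth.** The flows in Theorems 1 and 3 have polynomially many layers, whereas Whang et al. use one layer and observe the block that it updates. We can also determine the exponent in their setting.

**Proposition 5.** *For single layers $(z,w)\mapsto(z,w+g(z))$ whose second block is observed, Theorem 1, Corollary 2 and Theorem 4(1) hold with $\varepsilon^2m$ in place of $\mathcal E$. The hard observation is $y=(1,\dots,1)$.*

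Thus, for exact conditioning with $d\ge m/\varepsilon$, depth raises the worst-case exponent from $\varepsilon^2m$ to $\varepsilon m$.

## 5. Related Work

**Hardness of inference with generative priors.** Theorem 1 follows the plan of Whang et al. (2021): make the likelihood large near satisfying assignments. Lei et al. (2019) and Keles and Hegde (2023) prove hardness of finding preimages under ReLU generators. Bruna and Han (2024) prove hardness of posterior sampling from denoising oracles under ill-conditioned measurements.

**Typical observations.** The closest work to Theorem 3 is Gupta et al. (2024). They prove superpolynomial hardness from one-way functions. Under exponential hardness they obtain a $2^{\Omega(m)}$ lower bound, against $2^{O(m\log\log d)}\mathrm{poly}(d)$ for rejection sampling. We borrow their idea of storing the output of a one-way function in the fine-scale phase of the observed coordinates. What is new here is its realization by a volume-preserving map near the identity, with the optimal dependence on $\varepsilon$. Their theorem tolerates more noise than Theorem 3, namely $\Theta(1/\log^2d)$, and allows $d=O(m)$.

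**Sampling algorithms.** Xun et al. (2025) give polynomial-time posterior samplers for log-concave priors. Our results show that closeness of the generator to the identity cannot replace log-concavity. The preprint arXiv:2612.35381 studies the query complexity of Lipschitz tilts of a Gaussian. Our lower bounds instead hold when the whole network is given. Our samplers use standard importance resampling (see Chatterjee and Diaconis, 2018), with a proposal in the spirit of implicit sampling (Chorin and Tu, 2009).

## 6. Conclusion

Conditional sampling remains hard for additive flows whose condition number tends to one at a polynomial rate. We found the worst-case exponent in terms of $d,m,\varepsilon,\sigma$, and the typical-case exponent in terms of $m$ and $\varepsilon$. We have not determined how the typical case depends on $d$ and $\sigma$. In terms of $d$ alone, its threshold lies between $\varepsilon=d^{-1/2}$ and $\varepsilon=d^{-1/4+o(1)}$.

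## A. Proofs of the Hardness Results

### A.1 Preliminaries

Let $\phi$ be the standard normal density, and let $\mathrm{clip}$ be coordinatewise projection onto $[-1,1]$. ReLU networks compute $\min$, $\max$, $|\cdot|$ and $\mathrm{clip}$ exactly. They simulate Boolean circuits on $\{\pm1\}$ by using $\min$ for AND and negation for NOT.

They also compute
$$u\star v=\tfrac12(|u+v|-|u-v|)=\mathrm{sign}(uv)\min\{|u|,|v|\}.$$
This function is 1-Lipschitz in each argument. It equals $uv$ when $u\in\{0,\pm1\}$ and $|v|\le1$.

### A.2 Design of the Compression Gadget

Fix a 1-Lipschitz piecewise linear $\tau:\mathbb R\to[-1,1]$, a strength $0<\kappa\le1/2$, and a scale $\eta$ with $1/\eta\in\mathbb N$. Put $B=\eta^{-2}$ and $\alpha=\kappa/B$.

A *gadget* has one observed coordinate $t$, hidden coordinates $r_1,\dots,r_B$, and a control value $b\in[-1,1]$. For $j=1,\dots,B$, it applies three additive coupling layers:
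$$t\leftarrow t+\eta r_j,\qquad r_j\leftarrow r_j+\alpha\,\big(b\star\tau(t/\eta)\big),\qquad t\leftarrow t-\eta r_j.$$
Let $\theta_j$ be the value of $t/\eta$ after round $j$. From now on $r_j$ denotes the input value. Round $j$ adds $e_j$ to $r_j$, where
$$e_j=\alpha\,\big(b\star\tau(\theta_{j-1}+r_j)\big),\qquad\theta_j=\theta_{j-1}-e_j.\tag{1}$$
For $b=0$ the gadget is the identity. For every $b$ it moves $t$ by at most $\kappa\eta$.

Our flows consist of a hidden block $z$, which is never changed, and parallel gadgets. Gadget $i$ has control $b_i(z)$, where $\mathbf b=(b_i)$ is a ReLU network.

**Lemma 6.** *Such a flow satisfies $\mathrm{Lip}(f-\mathrm{id})\le5\kappa\max\{1,\eta\,\mathrm{Lip}(\mathbf b)\}$.*

*Proof.* Run one gadget on two inputs and write $\Delta$ for differences. Let $D=\max_j|\Delta\theta_j|$. By (1),
$$|\Delta e_j|\le\alpha(|\Delta b|+D+|\Delta r_j|).$$
Summing over $j$ and using $\alpha\sqrt B=\kappa\eta$ gives
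$$D\le|\Delta t|/\eta+\kappa|\Delta b|+\kappa D+\kappa\eta|\Delta r|.$$
Hence $D\le2|\Delta t|/\eta+|\Delta b|+\eta|\Delta r|$, and
$$|\Delta e|\le\kappa\eta(|\Delta b|+D)+\kappa\eta^2|\Delta r|\le2\kappa\big(|\Delta t|+\eta|\Delta b|+|\Delta r|\big).$$
The displacement of $t$ is $-\eta\sum_je_j$, which changes by at most $\eta\sqrt B|\Delta e|=|\Delta e|$. So the squared change in the displacement of the whole gadget is at most
$$24\kappa^2\big(|\Delta t|^2+|\Delta r|^2+\eta^2|\Delta b|^2\big).$$
Summing over gadgets proves the lemma. ∎

Let $\bar\tau(\theta)=\mathbb E\,\tau(\theta+r)$ for $r\sim\mathcal N(0,1)$. Let $q_b$ be the density of the observed output of a gadget with standard Gaussian inputs.

**Lemma 7.** *For $b=\pm1$ and every $t$, with an absolute implied constant,*
$$\frac{q_b(t)}{\phi(t)}=1+\kappa b\big[\bar\tau'(t/\eta)-\eta t\,\bar\tau(t/\eta)\big]+O(\kappa^2e^{|t|}).$$

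*Proof.* The map $\mathrm{id}-\alpha b\tau$ is an increasing bijection. Its inverse is $\mathrm{id}+\alpha b\tilde\tau$, where $\tilde\tau=\tau\circ(\mathrm{id}-\alpha b\tau)^{-1}$. We have $|\tilde\tau|\le1$, $|\tilde\tau-\tau|\le\alpha$ and $\mathrm{Lip}(\tilde\tau)\le2$.

Fix the final value $\theta_B=\theta=t/\eta$ and run (1) backwards:
$$\theta_{j-1}=\theta_j+\alpha b\,\tilde\tau(\theta_j+r_j).$$
Changing variables for each fixed $r$ gives, for almost every $t$,
$$q_b(t)=\mathbb E_r\Big[\phi(\eta\theta_0)\prod_j\big(1+\alpha b\,\tilde\tau'(\theta_j+r_j)\big)\Big].$$
The product equals $1+\alpha b\sum_j\tilde\tau'(\theta_j+r_j)+O(\kappa^2)$. Since $|\theta_0-\theta|\le\kappa$, we also have
$$\frac{\phi(\eta\theta_0)}{\phi(t)}=1-\eta t\,\alpha b\sum_j\tilde\tau(\theta_j+r_j)+O\big(\kappa^2(1+t^2)e^{|t|/2}\big).$$

In the backward recursion, $\theta_j$ depends only on $r_{j+1},\dots,r_B$ and lies within $\kappa$ of $\theta$. Therefore $\mathbb E\,\tilde\tau(\theta_j+r_j)=\bar\tau(\theta)+O(\kappa)$. Gaussian integration by parts gives
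$$\mathbb E\,\tilde\tau'(\theta_j+r_j)=\mathbb E[r_j\tilde\tau(\theta_j+r_j)]=\bar\tau'(\theta)+O(\kappa).$$
Multiplying the two expansions proves the claim for almost every $t$.

The gadget is bi-Lipschitz and preserves volume, so its output has a continuous joint density with Gaussian decay. Thus $q_b$ is continuous, and the claim holds for every $t$. ∎

### A.3 A Slowly Varying Detector of Solutions

We use a binary code $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^n$ with $k\le n\le Ck$. It has polynomial-time encoding and polynomial-time decoding from fewer than $\rho n$ errors, where $\rho>0$ is an absolute constant (Justesen, 1972). Given a formula, define
$$V(z)=\max_{a\text{ satisfying}}\Big(1-\frac{2}{\rho n}\|\mathrm{clip}(z)-\mathrm{Enc}(a)\|_1\Big)_+,$$
with $V=0$ if the formula is unsatisfiable. Three properties follow from the definition.

- $V$ is $2/(\rho\sqrt n)$-Lipschitz.
- If $V(z)>0$, then $\mathrm{sign}(z)$ decodes to a satisfying assignment.
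- If $a$ is satisfying, then $V=1$ on $\{z:z_i\,\mathrm{Enc}(a)_i\ge1\text{ for all }i\}$. This set has Gaussian measure at least $e^{-2n}$.

**Lemma 8.** *A ReLU network computing $V$ exactly can be constructed in polynomial time.*

*Proof.* Put $\omega=1/(8(n+1))$ and $\lambda_l=4\omega l\in[0,1/2)$ for $l=0,\dots,n$. For each $l$, feed the values $\mathrm{clip}((z_i-\lambda_l)/\omega)$ to a simulated Boolean circuit. The circuit decodes its input and outputs the re-encoded word $u^l$. It also outputs a flag $\chi_l$, which is $1$ if the decoded assignment is satisfying and $-1$ otherwise. Let $D_l=\min_i|z_i-\lambda_l|$ and
$$V_l=\min\Big\{1-\frac2{\rho n}\|\mathrm{clip}(z)-u^l\|_1,\ \ \chi_l,\ \ \frac{D_l}{\omega}-1\Big\}.$$
If $D_l\le\omega$, then $V_l\le0$. Otherwise the circuit receives Boolean inputs, and $V_l\le V$.

Now suppose $V(z)>0$, with the maximum attained at $a$. The $n+1$ intervals $(\lambda_l-2\omega,\lambda_l+2\omega)$ are disjoint, so some $l$ has $D_l\ge2\omega$. For this $l$, each input bit that differs from $\mathrm{Enc}(a)$ contributes at least $1/2$ to $\|\mathrm{clip}(z)-\mathrm{Enc}(a)\|_1$, which is less than $\rho n/2$. So the decoder returns $a$, and $V_l=V$. Hence $V=\max\{0,V_0,\dots,V_n\}$. ∎

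### A.4 Recovering SAT Solutions

*Proof of Theorem 1.* Choose
$$\frac1\eta=\Big\lfloor\frac1{\max\{\sqrt\varepsilon,\sigma\}}\Big\rfloor,\qquad m'=\min\Big\{m,\Big\lfloor\frac d{4B}\Big\rfloor\Big\},\qquad\kappa=\frac{18n}{m'},\qquad\tau=\mathrm{clip}.$$
Use $m'$ gadgets, all with control $V(z)$. Leave all other coordinates unchanged.

*Parameters.* We have $1/(4(\varepsilon+\sigma^2))\le B\le1/\varepsilon$. Since $\mathcal E\ge1$, we have $d\ge\varepsilon^{-2}\ge4B$, and hence $\mathcal E\le8\varepsilon^2m'B$. A large constant in the hypothesis $\mathcal E\ge Ck$ therefore ensures
$$n\le c_1\varepsilon^2m'B,$$
with $c_1$ as small as we wish. The construction uses $n+m'B\le d/2$ hidden coordinates, which are available. Moreover,
$$\kappa\le18c_1\varepsilon,\qquad\kappa\eta\,\mathrm{Lip}(\mathbf b)\le\frac{36}{\rho}\sqrt{\frac n{m'B}}\le\frac{36\sqrt{c_1}}\rho\,\varepsilon.$$
By Lemma 6, $f$ is an $\varepsilon$-flow. Each observed coordinate moves by at most $1$, so $y=0$ is plausible.

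*Likelihood.* Let $s^2=\sigma^2/(1+\sigma^2)$, so that $s^2\le1/2$ and $s\le\eta$. For one gadget, the likelihood of observing $0$ under $b=1$, divided by that under $b=0$, is $\mathbb E[q_1(t)/\phi(t)]$ with $t\sim\mathcal N(0,s^2)$. This also holds for $\sigma=0$.

Gaussian integration by parts gives $\mathbb E[\eta t\bar\tau(t/\eta)]=s^2\,\mathbb E\bar\tau'(t/\eta)$. Also,
$$\mathbb E\bar\tau'(t/\eta)=\Pr\big(|\mathcal N(0,1+s^2/\eta^2)|\le1\big)\ge\tfrac12.$$
By Lemma 7, the likelihood ratio is at least $1+\kappa/4-O(\kappa^2)\ge e^{\kappa/6}$.

Given $z$, the gadgets are independent. The total likelihood ratio is thus $1$ on $\{V=0\}$ and at least $e^{\kappa m'/6}=e^{3n}$ on $\{V=1\}$. For a satisfiable formula, Bayes' rule gives
$$\mu_0(V=0)\le\frac1{e^{-2n}e^{3n}}\le e^{-k}.\tag{2}$$
Every sample with $V>0$ decodes to a solution. ∎

*Proof of Corollary 2.* Given a formula, take the least $d$ with $\mathcal E(d)\ge Ck$. For large $k$ we have $\mathcal E(d)\le2Ck$. In the first case $d=\mathrm{poly}(k)$, and in the second $d=2^{o(k)}$.

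A sampler with error at most $1-\beta$ finds a solution of a satisfiable formula with probability at least $\beta-e^{-k}$. Run it $O(1/\beta)$ times and check each assignment. This decides 3-SAT with one-sided error. The time is polynomial in the first case and $2^{O(c'k)+o(k)}$ in the second, which contradicts randomized ETH for small $c'$. ∎

*Proof of the lower bounds in Proposition 5.* Take $g(z)=aV(z)\mathbf 1$ with $a=12n/m$, and $y=\mathbf 1$. If $\varepsilon^2m\ge Ck$, then $a\le1$ and
$$\mathrm{Lip}(g)\le(24/\rho)\sqrt{n/m}\le\varepsilon.$$
The observation is plausible. The log-likelihood on $\{V=1\}$ exceeds that on $\{V=0\}$ by $m(a-a^2/2)/(1+\sigma^2)\ge3n$. So (2) and the preceding proof apply. ∎

### A.5 Hardness for Typical Observations

*Proof of Theorem 3.* We first spread out the values of $F$. A uniformly random $\mathbb F_2$-linear map to $m$ bits sends two distinct strings to Hamming distance less than $m/4$ with probability at most $e^{-m/8}$. The range of $F$ contains at most $4^k$ pairs. So some linear map $M$ separates all distinct values of $F$ by at least $m/4$. We write its outputs as signs.

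*The flow.* Let
$$\kappa=\varepsilon/5,\qquad 1/\eta=k^2\lceil\sqrt m\rceil.$$
Let $\tau$ be the triangle wave of period $4$ that equals $\theta$ on $[-1,1]$ and $2-\theta$ on $[1,3]$, set to zero outside $[-4B,4B]$. It is a ReLU network of size $O(B)$. For $z\in\mathbb R^k$, put
$$G(z)=\min\big\{1,(k^2\min_i|z_i|-1)_+\big\},\qquad\mathbf b(z)=G(z)\,MF(\mathrm{sign}\,z).$$

To compute $\mathbf b$ by a ReLU network, simulate the circuit for $MF$ on $\mathrm{clip}(k^2z)$ and combine each output with $G$ using $\star$. The circuit's inputs are Boolean whenever $G>0$.

Each $b_i$ is continuous and is $k^2$-Lipschitz on every orthant, hence everywhere. So $\eta\,\mathrm{Lip}(\mathbf b)\le1$. By Lemma 6, the $m$ gadgets form an $\varepsilon$-flow in dimension $k+m(1+B)=\Theta(k^4m^2)$.

*The observation determines $F(\mathrm{sign}\,z)$.* We have $G(z)=1$ with probability at least $1-2/k$. Fix such a $z$, and let $S_i=\cos(\pi y_i/(2\eta))$. The $S_i$ are independent.

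Let $\theta\sim\mathcal N(0,\eta^{-2})$ and $r\sim\mathcal N(0,1)$ be independent. Lemma 7 and integration by parts give
$$\mathbb ES_i=e^{-\pi^2\sigma^2/(8\eta^2)}\Big(e^{-\pi^2/(8\eta^2)}+\kappa b_i\,\frac\pi2\,\mathbb E\big[\sin(\pi\theta/2)\,\tau(\theta+r)\big]+O(\kappa^2)\Big).$$
As $\eta\to0$, the law of $\theta$ modulo $4$ becomes uniform, and $\Pr(|\theta+r|>4B)\to0$. The inner expectation therefore tends to
$$e^{-\pi^2/8}\int_0^1u\sin(\pi u/2)\,du=\frac4{\pi^2}e^{-\pi^2/8}>0.$$
Since $\sigma\le\eta\le\kappa\le\varepsilon_0$, we obtain $b_i\,\mathbb ES_i\ge c\kappa$.

Let $\mathrm{Dec}(y)$ maximize $\sum_i(Mv)_iS_i$ over $v$ in the range of $F$. This decoder is used only in the analysis and need not be efficient. A wrong codeword differs from $\mathbf b$ on a set $I$ of at least $m/4$ positions. It can be chosen only if $\sum_{i\in I}b_iS_i\le0$, which has probability at most $e^{-c\kappa^2m}$ by Hoeffding's inequality. Thus
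$$\Pr\big(\mathrm{Dec}(y)\ne F(\mathrm{sign}\,z)\big)\le2/k+2^ke^{-c\kappa^2m}\le3/k.\tag{3}$$

*Inversion.* We are given $v=F(a)$ for uniform $a$. Draw independent Gaussian magnitudes $|z_1|,\dots,|z_k|$ and compute $\mathbf b=G\cdot Mv$. Simulate the gadgets and the noise to obtain $y$. The signs and magnitudes of a standard Gaussian are independent, so $(a,y)$ has the model's joint law of $(\mathrm{sign}\,z,y)$. Run the sampler on $y$ and output the signs of its $z$ block.

By (3), the event $F(\mathrm{sign}\,z)=\mathrm{Dec}(y)$ has average posterior mass at least $1-3/k$. The sampler's output lies in this event with probability at least $\beta-3/k$. By (3) again, $\mathrm{Dec}(y)=v$ except with probability $3/k$. So we find a preimage of $v$ with probability at least $\beta-6/k$. ∎

## B. Analysis of the Samplers

### B.1 Importance Resampling

Let the target $\mu$ have density $W$ with respect to a proposal. Draw $N$ proposals and return one of them with probability proportional to its weight. This needs $W$ only up to a constant factor.

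Let $\bar W$ be the mean weight, and let $Q_A$ be the fraction of the total weight that falls in a set $A$. The output lies in $A$ with probability $\mathbb EQ_A$, whereas $\mu(A)=\mathbb E[\bar WQ_A]$. Truncating $W$ at any level $K$ gives
$$\text{error}\le\mathbb E|\bar W-1|\le\sqrt{K/N}+2\mu(W>K).\tag{4}$$
Since $\mu(W>K)\le\mathbb EW^2/K$, it suffices to take $N=C\delta^{-3}\,\mathbb EW^2$ for error $\delta$.

Suppose the proposal is standard Gaussian and $W\propto e^L$, with $L$ integrable and locally Lipschitz. Jensen's inequality and the Maurey–Pisier inequality (Pisier, 1986) give, respectively,
$$\mathbb EW^2\le\mathbb Ee^{2(L-\mathbb EL)},\qquad\mathbb Ee^{\lambda(L-\mathbb EL)}\le\mathbb Ee^{\pi^2\lambda^2|\nabla L|^2/8}.\tag{5}$$

We also use Gaussian concentration in the following form. If $R\ge0$ is an $O(1)$-Lipschitz function of a standard Gaussian and $\mathbb ER=O(\sqrt D)$ with $D\ge1$, then
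$$\mathbb Ee^{\lambda R^2}\le e^{C\lambda D}\qquad(0\le\lambda\le c).\tag{6}$$

Finally, translating $f$ and $y$ together does not change the problem. We choose a convenient origin in each subsection.

### B.2 The Bound in Terms of the Dimension

Translate so that $f(0)=0$. Then $|\mathbb Ex_2|\le\varepsilon\sqrt d$, so every plausible $y$ has norm $O(\sqrt d)$. Write $f^{-1}=\mathrm{id}+u$, where $u(0)=0$ and $\mathrm{Lip}(u)\le2\varepsilon$.

As the proposal, use the Gaussian posterior of the identity flow. Its mean has norm $O(\sqrt d)$ and its covariance is at most $I$. Since $f$ preserves volume, the log-weight is
$$L(x)=-x\cdot u(x)-|u(x)|^2/2,$$
and $|\nabla L|\le C\varepsilon|x|$. By (5) and (6), $\mathbb EW^2\le e^{C\varepsilon^2d}$.

### B.3 The Bound in Terms of the Observed Coordinates

Assume $\sigma>0$; Section B.5 treats $\sigma=0$. Split the latent vector as $(z,w)$ with $w\in\mathbb R^m$, so that
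$$y=w+h(z,w)+\sigma\zeta,\qquad\mathrm{Lip}(h)\le\varepsilon.$$
For the analysis, translate so that $\mathbb Eh=0$. The Gaussian Poincaré inequality gives $\mathbb E|h|^2\le\varepsilon^2m$.

*The proposal.* Draw standard Gaussians $z$ and $\xi$. Solve
$$(1+\sigma^2)w_0+h(z,w_0)=y,\tag{7}$$
and propose $f(z,w_0+s\xi)$, where $s=\sigma/\sqrt{1+\sigma^2}$. Equation (7) is solved by iterating a contraction. Each bit of accuracy costs $O(1)$ evaluations, so we treat the solution as exact.

Let $H=h(z,w_0+s\xi)-h(z,w_0)$. The measurement residual is $\sigma^2w_0-s\xi-H$. Expanding the Gaussian densities shows that the log-weight is, up to a constant, $L_1+L_2$, where
$$L_1=-\frac{1+\sigma^2}2|w_0|^2,\qquad L_2=w_0\cdot H-\frac{s}{\sigma^2}\,\xi\cdot H-\frac{|H|^2}{2\sigma^2}.$$

*Second moment.* The function $w_0$ is $2\varepsilon$-Lipschitz in $z$. We also have $|H|\le\varepsilon\sigma|\xi|$, $\|\nabla_\xi H\|\le\varepsilon\sigma$ and $\|\nabla_zH\|\le4\varepsilon$. With $R=|w_0|+|\xi|$, it follows that
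$$|\nabla L_1|+|\nabla_\xi L_2|\le C\varepsilon R,\qquad|L_2|\le C\varepsilon R^2,\qquad|\nabla_zL_2|\le C\varepsilon R/\sigma.\tag{8}$$

For an independent standard Gaussian $w$, equation (7) gives
$$(1-\varepsilon)|w_0-w|\le|y-(1+\sigma^2)w-h(z,w)|.$$
So $\mathbb ER=O(\sqrt m)$ at every plausible $y$. Now (5), (6) and (8) yield
$$\mathbb Ee^{4(L_1-\mathbb EL_1)}\le e^{C\varepsilon^2m},\qquad\mathbb Ee^{4(L_2-\mathbb EL_2)}\le\begin{cases}e^{C\varepsilon m},&\sigma^2\le\varepsilon,\\ e^{C\varepsilon^2m/\sigma^2},&\sigma^2>\varepsilon.\end{cases}$$
The first case uses the bound on $|L_2|$. The second uses the gradient bounds, where (6) applies because $\varepsilon^2/\sigma^2\le\varepsilon_0$.

By Cauchy–Schwarz, $\mathbb EW^2\le\exp(C\varepsilon^2m/(\varepsilon+\sigma^2))$. Choosing the better of this proposal and that of Section B.2 proves Theorem 4(1).

For a single layer, $h$ does not depend on $w$. Then $L_2=0$, which proves the upper bound in Proposition 5.

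### B.4 Typical Observations

We keep the proposal of Section B.3. Let $\psi$ be the density of $\mathcal N(0,(1+\sigma^2)I_m)$. The normalized weight factors as
$$W=\frac{p(y\mid z)}{\psi(y)}\cdot\frac{\psi(y)}{p(y)}\cdot\frac{e^{L_2}}{\mathbb E_\xi e^{L_2}}=:W_1W_2W_3.$$
We bound the mean of each factor under the model's joint law of $(z,w,y)$. Clearly $\mathbb EW_2=1$.

*The factor $W_3$.* Apply (5), (6) and (8) in the variable $\xi$ alone. This gives
$$\mathbb E[W_3\mid z,y]=\frac{\mathbb E_\xi e^{2L_2}}{(\mathbb E_\xi e^{L_2})^2}\le e^{C\varepsilon^2(m+|w_0|^2)}.$$
Under the model, (7) implies $(1-\varepsilon)|w_0-w|\le|\sigma\zeta-\sigma^2w|$. So $|w_0|\le C(|w|+|\zeta|)$, and $\mathbb EW_3\le e^{C\varepsilon^2m}$.

*The factor $W_1$.* Its mean is one plus the average $\chi^2$ divergence of $p(\cdot\mid z)$ from $\psi$. Adding noise to both laws cannot increase this divergence, so we may take $\sigma=0$. With $A=\nabla_wh$,
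$$\mathbb EW_1=\mathbb E\,\frac{e^{w\cdot h+|h|^2/2}}{\det(I+A)}.$$
The change of variables $w\mapsto w-2h(z,w)$ gives
$$\mathbb E\big[e^{2w\cdot h-2|h|^2}\det(I-2A)\big]=1.$$
By Cauchy–Schwarz and the identity $(I+A)^2(I-2A)=I-3A^2-2A^3$,
$$(\mathbb EW_1)^2\le\mathbb E\,\frac{e^{3|h|^2}}{\det(I-3A^2-2A^3)}\le e^{C\varepsilon^2m}.$$
In the last step, the determinant is at least $(1-4\varepsilon^2)^m$, and we apply (6) to $|h|/\varepsilon$.

Apply Markov's inequality to each factor. With $K=C\delta^{-3}e^{C\varepsilon^2m}$, we get $\mathbb E_y\,\mu_y(W>K)\le\delta/4$. Averaging (4) over $y$ with $N\ge4K/\delta^2$ proves Theorem 4(2).

### B.5 Exact Conditioning

Translate so that $f(0)=0$. We compare the exact posterior at $y$ with the posterior for noise level $\sigma'\le1/24$ at $y+\sigma'v$. In the variables $(x_1,\xi)$, with $\xi$ an auxiliary standard Gaussian in the exact case, their unnormalized densities are
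$$e^{-|\xi|^2/2}\,p(x_1,y)\qquad\text{and}\qquad e^{-|\xi|^2/2}\,p\big(x_1,y+\sigma'(v+\xi)\big).$$
Since $f^{-1}$ is 2-Lipschitz, the logarithm of their ratio is at most $24\sigma'S$ in absolute value, where
$$S=\tfrac14\big(|f^{-1}(x_1,y)|^2+|v|^2+|\xi|^2\big).$$

Let $D=d+|y|^2+|v|^2$. The bounds $|x|/2\le|f^{-1}(x)|\le2|x|$ give $\mathbb Ee^S\le e^{CD}$ under the first law. By Jensen's inequality, the mean distance of the ratio from $1$ is at most $e^{C\sigma'D}-1$. The two laws of $x_1$ are therefore within total variation distance $C\sigma'D$.

Take $\sigma'=c\delta/d$. For a plausible observation, use $v=0$, so that $D=O(d)$. For a typical observation, draw $v\sim\mathcal N(0,I_m)$. Then $y+\sigma'v$ has the law of a noisy observation, and $\mathbb ED=O(d)$. In both cases, run the sampler for noise level $\sigma'$ with accuracy $\delta/2$, and replace the observed block of its output by $y$. This completes the proofs of Theorem 4 and Proposition 5. ∎
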